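\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Variance Bounds for Jointly Sampled Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Random features replace a kernel with a weighted sum of $k$ products. When the features are drawn independently, the best importance sampling policy is known. Its variance has order $1/k$ and obeys a bound that is the same for every representation.

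We find the best such bound when the features may be drawn jointly. It is a function $\F$ of the eigenvalues of the kernel: every representation can be sampled without bias down to variance $\F(k-1)$, and no guarantee based on those eigenvalues can be smaller than $\F(k)$. This is always $o(1/k)$. For any fixed kernel with eigenvalues $\lambda_i\sim i^{-a}$, the optimal variance of the hardest representation has order $k^{-a}(\log k)^{a+1}$, and we determine the leading constant.
\end{abstract}

\section{Introduction}

Summing a kernel over a dataset is expensive, and both kernel regression and attention do it once per query. Random features, introduced by \citet{rr} and brought to attention by \citet{favor}, separate the two arguments of the kernel so that the sum can be computed ahead of time.

\begin{defn}
A \emph{representation} of a kernel $K$ on $X$ is a distribution $\Omega$ and a jointly measurable real function $\phi$ such that, for all $x_1,x_2\in X$,
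\begin{equation*}
K(x_1,x_2)=\E_{\omega\sim\Omega}\left[\phi(x_1,\omega)\phi(x_2,\omega)\right].
\end{equation*}
Both $x$ and $\omega$ range over standard Borel spaces, which need not be the same.
\end{defn}

In practice one keeps $k$ features and uses
\begin{equation}\label{estimator}
\hat K(x_1,x_2)=\sum_{l=1}^k w_l\,\phi(x_1,\omega_l)\phi(x_2,\omega_l).
\end{equation}
Suppose the inputs are drawn independently from $\X_1$ and $\X_2$. We assume throughout that $t_1=\E K(x_1,x_1)$ and $t_2=\E K(x_2,x_2)$ are positive and finite. \citet{sbs} found the best way to importance sample the $\omega_l$ independently. Their Theorem 1 and its first corollary show that its variance, averaged over the inputs, is
\begin{equation}\label{source}
\frac{(\E_\Omega q_\phi)^2-\E K(x_1,x_2)^2}{k}\;\le\;\frac{t_1t_2-\E K(x_1,x_2)^2}{k},
\end{equation}
where $q_\phi(\omega)^2=\E_{x_1}[\phi(x_1,\omega)^2]\,\E_{x_2}[\phi(x_2,\omega)^2]$. Equality holds when $\X_1=\X_2$, which makes all representations equivalent. \citet{dark} have since developed data-aware sampling for attention on this basis.

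The cost of evaluating \eqref{estimator} has nothing to do with whether the $\omega_l$ were independent. We therefore ask what replaces the right side of \eqref{source} when every joint law of features and weights is allowed. Theorem~\ref{main} answers this to within one sample, for all spectra and all pairs of input distributions. The answer is always $o(1/k)$, uniformly over representations. When $\X_1=\X_2$, Theorem~\ref{fixed} gives matching bounds for each individual kernel, and Corollary~\ref{poly} gives exact asymptotics under polynomial eigenvalue decay. The equivalence of representations does not survive: the easiest and the hardest converge at different powers of $k$.

Dependent features have been studied before. Orthogonal features \cite{orf}, transport couplings \cite{couplings} and randomized quasi-Monte Carlo \cite{rqmc} use the structure of particular representations. Compression \cite{compression} and calibration \cite{calibration} reweight a pool of features without requiring unbiasedness. When the features may be designed freely, the optimal unbiased approximation is known \cite{benzing,barnes}, and \citet{otsuka} prove related lower bounds for attention. Those results describe the easiest representation, while we need a guarantee for all of them.

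The closest methods come from kernel quadrature \cite{bach,bbc,hol}, in particular the volume sampling analysis of \citet{bbc}. Applied to the products $\phi(x_1,\omega)\phi(x_2,\omega)$, they give bounds in terms of fourth moments of $\phi$, which change with the representation. Our samplers are adapted from this literature. What is new, to our knowledge, is the bound in terms of the spectra of $K$ alone and the representations that show it is sharp. Our optimality claims are worst-case claims, and the hard representation may depend on $k$. We do not address the cost of drawing the features.

\section{Joint sampling}

\begin{defn}
A \emph{$k$-sample policy} is a joint law of $\omega_1,\dots,\omega_k$ and real weights $w_1,\dots,w_k$ under which $\E\hat K(x_1,x_2)=K(x_1,x_2)$ for all $x_1,x_2$. Its \emph{variance} is
\begin{equation*}
\E_{x_1\sim\X_1}\E_{x_2\sim\X_2}\Var\hat K(x_1,x_2).
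\end{equation*}
We write $\V_k(\phi)$ for the infimum of the variance over all $k$-sample policies.
\end{defn}

As in \cite{sbs}, a policy may depend on $\phi$ and on the input distributions, but not on the inputs themselves. Negative weights are allowed for now. Proposition~\ref{positive} removes them at the cost of constant factors.

We work in the Hilbert space $\mathcal H=L^2(\X_1\times\X_2)$. Let $z_\omega\in\mathcal H$ be the function $\phi(x_1,\omega)\phi(x_2,\omega)$. Then $\|z_\omega\|=q_\phi(\omega)$ is integrable, $\E_\Omega z_\omega=K$, and the variance of a policy is $\E\|\hat K-K\|^2$.

Our basic tool is an affine form of volume sampling \cite{drvw,bbc}. It draws a simplex in proportion to its squared volume, whose mean was computed in \cite{pwz}, and projects $K$ onto its affine hull. Ratios of symmetric polynomials are familiar in this setting \cite{gs,bbc}, as is the use of determinants to remove bias \cite{ez,dw}. We prove the version we need.

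\begin{lem}\label{volume}
Let $\Psi$ have density $\psi>0$ with respect to $\Omega$, and suppose $y_\omega=z_\omega/\psi(\omega)-K$ is bounded in $\mathcal H$. Let $\sigma_i$ be the eigenvalues of its covariance under $\Psi$, and let $e_m$ be their $m$th elementary symmetric polynomial. There is a $k$-sample policy whose variance is $e_k/e_{k-1}$ if $e_k>0$, and zero otherwise.
\end{lem}
\begin{proof}
We may assume $e_{k-1}>0$. If not, lower $k$ to one more than the rank of the covariance and give the unused samples weight zero.

Let $G$ be the Gram matrix of $y_{\omega_1},\dots,y_{\omega_k}$, and put $c=\adj(G)\one$ and $S=\one^\top c$. The adjugate is positive semidefinite, so $S\ge0$, and $S=0$ forces $c=0$. Since $Gc=\det(G)\one$, it also forces $\det G=0$.

First let the $\omega_l$ be independent draws from $\Psi$. In an eigenbasis of the covariance, the Cauchy--Binet formula writes $\det G$ as a sum of squared minors. The coordinates are centered and uncorrelated, so the squared minor on a set $J$ of coordinates has mean $k!\prod_{i\in J}\sigma_i$. Hence $\E\det G=k!\,e_k$. In the same way $\adj(G)_{ll}$, which does not involve $\omega_l$, has mean $(k-1)!\,e_{k-1}$. For $m\ne l$, the cofactor $\adj(G)_{lm}$ is linear in $y_{\omega_m}$, which has mean zero. Therefore
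\begin{equation}\label{cofactor}
\E\left[c_l\mid\omega_l\right]=(k-1)!\,e_{k-1}.
\end{equation}

It follows that $S/(k!\,e_{k-1})$ is a probability density with respect to $\Psi^k$. The policy draws from this density and sets $w_l=c_l/(S\psi(\omega_l))$. Since $c$ is bounded, \eqref{cofactor} shows that every $\Omega$-integrable function $h$ satisfies
\begin{equation*}
\E\sum_l w_lh(\omega_l)=\frac1{k!\,e_{k-1}}\sum_l\E_{\Psi^k}\left[c_l\frac{h(\omega_l)}{\psi(\omega_l)}\right]=\E_\Omega h.
\end{equation*}
So the policy is unbiased at every pair of inputs. Finally, $\hat K-K=\sum_lc_ly_{\omega_l}/S$ has squared norm $c^\top Gc/S^2=\det(G)/S$. Its mean under the policy is $e_k/e_{k-1}$.
\end{proof}

Independent sampling from $\Psi$ has variance $e_1/k$, which is never smaller. The best proposal changes as well. Joint sampling can cancel part of $z_\omega$, and the role of $q_\phi$ passes to the norm of what is left.

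\begin{prop}\label{residual}
For every Hilbert--Schmidt operator $R$ on $\mathcal H$ with $\|R\|_\HS^2<k-1$,
\begin{equation*}
\V_k(\phi)\le\frac{\left(\E_\Omega\|(I-R)z_\omega\|\right)^2-\|(I-R)K\|^2}{k-1-\|R\|_\HS^2}.
\end{equation*}
\end{prop}
\begin{proof}
Let $q(\omega)=\|(I-R)z_\omega\|$, and apply Lemma~\ref{volume} with
\begin{equation}\label{proposal}
\psi(\omega)=\frac{q(\omega)+\eps(1+\|z_\omega\|)}{Z},
\end{equation}
where $Z$ normalizes. As $\eps\to0$ we have $Z\to\E_\Omega q$. The claimed bound is nonnegative by Jensen's inequality, so we may assume the variance $\rho=e_k/e_{k-1}$ is positive.

Let $e^{(i)}_m$ be $e_m$ with $\sigma_i$ omitted, so that $e_m=e_m^{(i)}+\sigma_ie_{m-1}^{(i)}$. Newton's inequality $e^{(i)}_{k-2}e^{(i)}_k\le(e^{(i)}_{k-1})^2$ then gives $e^{(i)}_{k-2}(\sigma_ie_{k-1}+e_k)\le e_{k-1}^2$. Hence
\begin{equation*}
\sum_i\frac{\sigma_i}{\sigma_i+\rho}\ge\sum_i\frac{\sigma_ie^{(i)}_{k-2}}{e_{k-1}}=k-1.
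\end{equation*}
Let $b_i$ be orthonormal eigenvectors of the covariance. Since $\|(I-R)b_i\|+\|Rb_i\|\ge1$, Cauchy--Schwarz gives
\begin{equation*}
\sigma_i\|(I-R)b_i\|^2+\rho\|Rb_i\|^2\ge\frac{\rho\,\sigma_i}{\sigma_i+\rho}.
\end{equation*}
Summing over $i$,
\begin{equation*}
\rho\left(k-1-\|R\|_\HS^2\right)\le\E_\Psi\|(I-R)y_\omega\|^2=\E_\Omega\left[q^2/\psi\right]-\|(I-R)K\|^2.
\end{equation*}
The first term on the right is at most $Z\,\E_\Omega q$. Let $\eps\to0$.
\end{proof}

\section{The optimal guarantee}

Proposition~\ref{residual} still refers to $\phi$. To remove it, let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the integral operator of $K$ on $L^2(\X_1)$, with orthonormal eigenfunctions $f_i$. Define $\mu_j$ and $g_j$ likewise on $L^2(\X_2)$. These lists may be finite or infinite, and they sum to $t_1$ and $t_2$. The two operators are the second moments of $\phi(\cdot,\omega)$. So in every representation, for almost every $\omega$,
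\begin{equation}\label{coordinates}
z_\omega=\sum_{i,j}u_iv_j\,f_i\otimes g_j,\qquad\E_\Omega u_i^2=\lambda_i,\qquad\E_\Omega v_j^2=\mu_j,
\end{equation}
where $u_i=\langle\phi(\cdot,\omega),f_i\rangle_{\X_1}$ and $v_j=\langle\phi(\cdot,\omega),g_j\rangle_{\X_2}$.

\begin{defn}\label{defF}
For nonnegative sequences $\xi_i$ and $\eta_j$, put
\begin{equation*}
A=\sum_i\lambda_i\xi_i^2,\qquad B=\sum_j\mu_j\eta_j^2,\qquad r_{ij}=(1-\xi_i\eta_j)_+,\qquad D=\sum_{i,j}r_{ij}^2.
\end{equation*}
For $s>0$, define
\begin{equation*}
\F(s)=\inf\left\{\frac{AB}{s-D}\;:\;A,B<\infty,\ D<s\right\}.
\end{equation*}
\end{defn}

The choice $\xi=\eta=1$ gives $t_1t_2/s$, the first term of the bound in \eqref{source}. Other choices spend $D$ samples on cancelling the leading coordinates in exchange for a smaller numerator. Our main result says that this trade is the best available.

\begin{thm}\label{main}
Let $k\ge2$, and let $\V_k^*$ be the supremum of $\V_k(\phi)$ over all kernels, input distributions and representations whose spectra are $\lambda$ and $\mu$. Then
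\begin{equation*}
\F(k)\le\V_k^*\le\F(k-1).
\end{equation*}
\end{thm}

\begin{proof}[Proof of the upper bound]
Take $\xi,\eta$ with $D<k-1$. Let $R$ multiply $f_i\otimes g_j$ by $r_{ij}$ and vanish on the orthogonal complement of these functions. Then $\|R\|_\HS^2=D$. Since $0\le1-r_{ij}\le\xi_i\eta_j$, equation \eqref{coordinates} gives
\begin{equation}\label{factor}
\|(I-R)z_\omega\|^2\le\Big(\sum_i\xi_i^2u_i^2\Big)\Big(\sum_j\eta_j^2v_j^2\Big).
\end{equation}
By Cauchy--Schwarz, $(\E_\Omega\|(I-R)z_\omega\|)^2\le AB$. Now apply Proposition~\ref{residual}.
\end{proof}

For the lower bound we divide each eigenvalue among many features, so that every coordinate $f_i\otimes g_j$ is carried by a feature of its own. An \emph{allocation} is a number $\theta>0$ and finitely supported nonnegative arrays $\alpha,\beta,r$ with
\begin{equation*}
\sum_j\alpha_{ij}\le\lambda_i,\qquad\sum_i\beta_{ij}\le\mu_j,\qquad\sqrt{\alpha_{ij}\beta_{ij}}=\theta r_{ij}.
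\end{equation*}
The optimality conditions in Definition~\ref{defF} tell us which allocation to use.

\begin{lem}\label{allocation}
Suppose $\F(s)>0$ and $\eps>0$. There is an allocation with
\begin{equation*}
\sum_{i,j}r_{ij}=s,\qquad\theta^2\Big(s-\sum_{i,j}r_{ij}^2\Big)\ge\F(s)-\eps.
\end{equation*}
For some $n$, it is supported on $i,j\le n$ and has the form $r_{ij}=(1-\xi_i\eta_j)_+$ there.
\end{lem}
\begin{proof}
There are more than $s$ index pairs $(i,j)$, since otherwise constant sequences tending to zero would give $\F(s)=0$. Let $F_n$ be the value of $\F(s)$ when both spectra are cut off after $n$ terms, with $n$ so large that more than $s$ pairs remain. Truncating $\xi$ and $\eta$ cannot increase $A$, $B$ or $D$, so $F_n$ increases to a limit $F\le\F(s)$. With or without truncation, $D\le s$ forces $AB>0$, because otherwise every $r_{ij}$ equals one.

We first show that $F_n$ is attained. Replacing $(\xi,\eta)$ by $(t\xi,\eta/t)$, we may assume $A=B$. A minimizing sequence is then bounded, since $A^2\le s(F_n+o(1))$. Any limit point satisfies $AB=F_n(s-D)$ and $D\le s$. Thus $AB>0$, so $D<s$ and the limit point is a minimizer.

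These minimizers satisfy $A^2=B^2\le sF$, so a subsequence converges coordinatewise as $n\to\infty$. By Fatou's lemma, the limit has $AB+FD\le Fs$ and $D\le s$. Again $AB>0$, so $D<s$ and $\F(s)\le F$. We may therefore fix $n$ with $F_n\ge\F(s)-\eps$.

The minimizer for this $n$ also minimizes the continuously differentiable function $AB+F_nD$ over the nonnegative orthant, because that function is everywhere at least $F_ns$. Put $\theta=F_n/A$. The derivative in $\xi_i$ is
\begin{equation*}
2A\Big(\lambda_i\xi_i-\theta\sum_jr_{ij}\eta_j\Big).
\end{equation*}
This would be negative if $\xi_i=0$. Hence $\xi_i>0$ and the derivative vanishes. The same holds for $\eta_j$. Consequently
\begin{equation*}
\alpha_{ij}=\theta r_{ij}\eta_j/\xi_i,\qquad\beta_{ij}=\theta r_{ij}\xi_i/\eta_j
\end{equation*}
define an allocation. Multiplying the stationarity condition by $\xi_i$ and summing gives $A=\theta\sum r_{ij}(1-r_{ij})$. On the other hand, $A^2=F_n(s-D)$ gives $A=\theta(s-D)$. So $\sum r_{ij}=s$, and $\theta^2(s-D)=\theta A=F_n$.
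\end{proof}

We need two more observations. First, a countable family of functions $h$ with $\sum_hh(x)^2<\infty$ for all $x$ is a representation of the kernel $\sum_hh\otimes h$: give each $h$ a positive probability $\Omega(h)$ and set $\phi(x,h)=h(x)/\sqrt{\Omega(h)}$. Every policy for it has the form $\hat K=\sum_hW_h\,h\otimes h$, with at most $k$ nonzero coefficients.

Second, if finitely many random variables $W_h$ have mean one and at most $k$ of them are nonzero at a time, then for any numbers $r_h$,
\begin{equation}\label{count}
\sum_hr_h^2\Var W_h\ge\sum_h(2r_h-r_h^2)-k.
\end{equation}
This follows by summing $r_h^2W_h^2\ge2r_hW_h-1_{\{W_h\ne0\}}$ and taking expectations. It is a form of the lower bound for unbiased resampling \cite{fc}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Let $X$ be the disjoint union of the index sets of $\lambda$ and $\mu$. Let $\X_1$ have support equal to the first set and $\X_2$ to the second. Let $f_i$ and $g_j$ be the normalized indicators of their points. Given an allocation, take the family
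\begin{equation*}
h_{ij}=\sqrt{\alpha_{ij}}\,f_i+\sqrt{\beta_{ij}}\,g_j,\qquad\Big(\lambda_i-\sum_j\alpha_{ij}\Big)^{1/2}f_i,\qquad\Big(\mu_j-\sum_i\beta_{ij}\Big)^{1/2}g_j.
\end{equation*}
Its kernel restricts to $\sum\lambda_if_i\otimes f_i$ on the first set and to $\sum\mu_jg_j\otimes g_j$ on the second, so it has the required spectra.

Only $h_{ij}$ contributes to the coordinate $f_i\otimes g_j$. That coordinate is $\theta r_{ij}$ in $K$ and $\theta r_{ij}W_{ij}$ in $\hat K$. Unbiasedness forces $\E W_{ij}=1$ whenever $r_{ij}>0$. By \eqref{count}, every allocation therefore satisfies
\begin{equation}\label{grid}
\V_k^*\ge\theta^2\Big(\sum_{i,j}(2r_{ij}-r_{ij}^2)-k\Big).
\end{equation}
If $\F(k)>0$, Lemma~\ref{allocation} with $s=k$ makes the right side at least $\F(k)-\eps$. If $\F(k)=0$, there is nothing to prove.
\end{proof}

A crude choice of $\xi$ and $\eta$ already improves the order of \eqref{source} for every kernel.

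\begin{cor}\label{tail}
Let $\delta_m$ be the larger of $\sum_{i>m}\lambda_i/t_1$ and $\sum_{j>m}\mu_j/t_2$. If $m^2<k-1$, every representation satisfies
\begin{equation*}
\V_k(\phi)\le\frac{4\,t_1t_2\,\delta_m}{k-1-m^2}.
\end{equation*}
In particular, $\sup_\phi\V_k(\phi)=o(1/k)$.
\end{cor}

To see this, let both sequences equal $t\in(0,1]$ up to index $m$ and $1/t$ afterwards. Then $D\le m^2$ and $AB\le t_1t_2(t^2+\delta_m/t^2)^2$. Let $t^4\to\delta_m$. The last claim follows by taking $m=\lfloor\sqrt{k/2}\rfloor$. The same choice shows that if the eigenvalues decay faster than every power, so does the variance.

In attention it matters that positive features give positive estimates, and negative weights would spoil this. They can be avoided with a standard combination of balanced sampling \cite{cube}, recombination \cite{hol} and repeated halving \cite{thinning}.

\begin{prop}\label{positive}
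For every representation, the infimum of the variance over $12k$-sample policies with nonnegative weights is at most $10\,\F(k)$.
\end{prop}
\begin{proof}
Take $\xi,\eta$ with $D<k$, and put $d=4k$. Let $R$ be the projection onto the span of those $f_i\otimes g_j$ with $\xi_i\eta_j<1/2$. Its rank is at most $4D<d$. Arguing as in \eqref{factor}, $(\E_\Omega\|(I-R)z_\omega\|)^2\le4AB$.

Draw $2^Jd$ independent points from the proposal \eqref{proposal}. Give them equal masses $p_l$ summing to one, and use the weights $p_l/\psi(\omega_l)$. This estimator is unbiased, and its variance tends to zero as $J\to\infty$. The residuals $(I-R)z_{\omega_l}/\psi(\omega_l)$ have norm at most $Z$.

Now thin the points in rounds $m=2^{J-1}d,\dots,2d,d$. Round $m$ starts with at most $4m+d$ points, each of mass at most $1/m$. Let $\Gamma$ be the Gram matrix of their residuals. Consider the polytope of mass vectors $p'$ on these points such that the entries lie in $[0,1/m]$ and sum to one, $R\hat K$ is unchanged, and $p'-p$ is orthogonal to the top $m-1$ eigenvectors of $\Gamma$ (all of them, if there are fewer). It contains $p$, so we may replace $p$ by a random vertex with mean $p$. This can be done measurably by enumerating sets of active constraints. There are at most $m+d$ equations, so a vertex has at most $m+d$ entries strictly between the bounds. It has at most $m$ entries equal to $1/m$. Thus at most $2m+d$ points survive, as the next round requires.

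The $m$th eigenvalue of $\Gamma$ is at most $(4m+d)Z^2/m\le5Z^2$, and $\E\|p'-p\|^2\le\E\|p'\|^2\le1/m$. The successive estimators form a martingale, so round $m$ keeps the mean and adds at most $5Z^2/m$ to the variance. We finish with at most $3d=12k$ points, having added at most $10Z^2/d$. Letting $J\to\infty$ and then $\eps\to0$ bounds the infimum by $10AB/k\le10AB/(k-D)$.
\end{proof}

\section{Joint sampling separates representations}

The lower bound in Theorem~\ref{main} was free to choose the kernel. We now fix $K$ and vary only its representation. Throughout this section $\X_1=\X_2$, so $\mu=\lambda$ and $g_i=f_i$, and we assume that $K$ has at least one representation. This is the setting in which independent sampling makes them all equivalent. Since $z_\omega$ is now symmetric, a sample can serve two coordinates at once, and $k$ is replaced by about $2k$.

\begin{thm}\label{fixed}
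For every such kernel and every $k\ge5$,
\begin{equation*}
\tfrac14\,\F\big(2k+7\sqrt k\big)\le\sup_\phi\V_k(\phi)\le2\,\F\big(2k-4\sqrt k\big),
\end{equation*}
where the supremum is over the representations of $K$.
\end{thm}

The hard representations come from the next lemma. Write $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and let $\one_i$ be the $i$th coordinate vector of $\mathbb R^n$.

\begin{lem}\label{edges}
For $i<j\le n$, let $b_{ij}\in\mathbb R^n$ be supported on coordinates $i$ and $j$. Suppose that $|b_{ij}(i)\,b_{ij}(j)|\ge\theta\bar r_{ij}$, where $\theta>0$ and $\bar r_{ij}\ge0$, and that $\sum b_{ij}b_{ij}^\top\preceq\kappa\Lambda$. Then
\begin{equation*}
\sup_\phi\V_k(\phi)\ge\frac{2\theta^2}{\kappa^2}\Big(\sum_{i<j}(2\bar r_{ij}-\bar r_{ij}^2)-k\Big).
\end{equation*}
\end{lem}
\begin{proof}
Start from any representation. The functions $u_i/\sqrt{\lambda_i}$ for $i\le n$ are orthonormal in $L^2(\Omega)$. Complete them to a basis with functions $\chi_m$, and put $h_m(x)=\E_\Omega[\phi(x,\omega)\chi_m(\omega)]$. Choose the versions $f_i(x)=\E_\Omega[\phi(x,\omega)u_i]/\lambda_i$ of the eigenfunctions. Parseval's identity gives, at every pair of inputs,
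\begin{equation}\label{expansion}
K=\sum_{i\le n}\lambda_if_i\otimes f_i+\sum_mh_m\otimes h_m,
\end{equation}
and $\langle h_m,f_i\rangle=\E_\Omega[u_i\chi_m]=0$ for $i\le n$.

Add the vectors $\sqrt{\eps\lambda_i}\,\one_i$ to the $b_{ij}$, and let $T=\sum_bbb^\top$ over the enlarged list. Then $0\prec T\preceq(\kappa+\eps)\Lambda$. Write $T=O^\top\Lambda'O$, with $O$ orthogonal and $\Lambda'$ diagonal in decreasing order. Monotonicity of eigenvalues gives $\lambda_i'\le(\kappa+\eps)\lambda_i$. So $M=\Lambda^{1/2}(\Lambda')^{-1/2}O$ satisfies $MTM^\top=\Lambda$, and its singular values are at least $(\kappa+\eps)^{-1/2}$. By \eqref{expansion}, the functions $\sum_i(Mb)_if_i$ together with the $h_m$ represent $K$.

Take a policy of finite variance for this representation. The first $n\times n$ block of coordinates of $\hat K-K$ is $M\Delta M^\top$, where $\Delta=\sum_b(W_b-1)bb^\top$. Hence $\E\Delta=0$, and the variance is at least $(\kappa+\eps)^{-2}\E\|\Delta\|_\HS^2$. For $i<j$ we have
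\begin{equation*}
\Delta_{ij}=\Delta_{ji}=(W_{b_{ij}}-1)\,b_{ij}(i)\,b_{ij}(j).
\end{equation*}
So $\E W_{b_{ij}}=1$ whenever $\bar r_{ij}>0$. Apply \eqref{count} and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}]
We first check that the diagonal of $r$ is small. Since $(\xi_i\eta_j)(\xi_j\eta_i)=(\xi_i\eta_i)(\xi_j\eta_j)$, we have $\max(r_{ij},r_{ji})\ge\min(r_{ii},r_{jj})\ge r_{ii}r_{jj}$. Taking $p$th powers and summing,
\begin{equation}\label{diagonal}
\Big(\sum_ir_{ii}^p\Big)^2\le2\sum_{i,j}r_{ij}^p\qquad(p=1,2).
\end{equation}

For the upper bound, take $\xi,\eta$ with $D<2k-4\sqrt k$, and let $R$ be as in the proof of Theorem~\ref{main}. Let $\Pi$ project $\mathcal H$ onto the symmetric functions. Then $(I-R\Pi)z_\omega=(I-R)z_\omega$, and
\begin{equation}\label{half}
\|R\Pi\|_\HS^2=\frac12\Big(D+\sum_ir_{ii}^2\Big).
\end{equation}
By \eqref{diagonal} this is at most $D/2+\sqrt k$. Proposition~\ref{residual} applied to $R\Pi$ gives $\V_k(\phi)\le2AB/(2k-4\sqrt k-D)$.

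For the lower bound, put $s=2k+7\sqrt k$, assume $\F(s)>0$, and take the allocation from Lemma~\ref{allocation}. Set
\begin{equation*}
\gamma_{ij}=\frac{\alpha_{ij}+\beta_{ji}}2,\qquad b_{ij}=\sqrt{\gamma_{ij}}\,\one_i+\sqrt{\gamma_{ji}}\,\one_j,\qquad\bar r_{ij}=\frac{r_{ij}+r_{ji}}2.
\end{equation*}
Cauchy--Schwarz gives $\sqrt{\gamma_{ij}\gamma_{ji}}\ge\theta\bar r_{ij}$. Each $b_{ij}b_{ij}^\top$ is at most twice its own diagonal in the semidefinite order, and $\sum_j\gamma_{ij}\le\lambda_i$. So Lemma~\ref{edges} applies with $\kappa=2$. Write $D=\sum r_{ij}^2$. By concavity and \eqref{diagonal},
\begin{equation*}
2\sum_{i<j}(2\bar r_{ij}-\bar r_{ij}^2)-2k\ge\sum_{i\ne j}(2r_{ij}-r_{ij}^2)-2k\ge(s-D)+\big(7\sqrt k-2\sqrt{2s}\big).
\end{equation*}
The last bracket is nonnegative for $k\ge5$. The supremum is therefore at least $\theta^2(s-D)/4\ge(\F(s)-\eps)/4$.
\end{proof}

When the eigenvalues decay polynomially, the constant factors can be removed from both sides.

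\begin{cor}\label{poly}
Let $a>1$ and
\begin{equation*}
L(s)=a\left(\frac{a-1}{a+1}\right)^{a-1}\frac{(\log s)^{a+1}}{s^a}.
\end{equation*}
If $\lambda_i\sim i^{-a}$ and $\mu_j\sim j^{-a}$, then the quantity in Theorem~\ref{main} satisfies $\V_k^*\sim L(k)$. For every fixed kernel with $\X_1=\X_2$ and $\lambda_i\sim i^{-a}$,
\begin{equation*}
\sup_\phi\V_k(\phi)\sim L(2k).
\end{equation*}
\end{cor}
\begin{proof}
Put $\nu=(a-1)/2$ and $\tau=(a-1)/(a+1)$. For large $s$, let
\begin{equation*}
N=\frac s{\tau\log s},\qquad\xi_i=\eta_i=\left(\frac{\min(i,N)}{\sqrt N}\right)^{\nu}.
\end{equation*}
Then $r_{ij}=(1-(ij/N)^\nu)_+$, which is supported on the hyperbolic cross $ij<N$. Comparing monotone sums with integrals gives, uniformly in $i\le N$,
\begin{equation}\label{rows}
\sum_jr_{ij}=\frac{\tau N}i+O(1),\qquad\sum_jr_{ij}^2=\Big(1-\frac1a\Big)\frac{\tau N}i+O(1).
\end{equation}
Hence $\sum r_{ij}\sim s$ and $s-D\sim s/a$. Also $A\sim B\sim N^{-\nu}\log N$, since the indices beyond $N$ contribute $O(N^{-\nu})$. Therefore $AB/(s-D)\sim L(s)$.

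\emph{Upper bounds.} Taking $s=k-1$ in Theorem~\ref{main} gives $\V_k^*\le(1+o(1))L(k)$. When $\X_1=\X_2$, take $s=2k$, and modify $R$ by raising $r_{ij}$ to one for $i,j\le\sqrt N$. This adds at most $N=o(k)$ to its squared norm, so $\|R\Pi\|_\HS^2=D/2+o(k)$ as in \eqref{half}. Put
\begin{equation*}
P=\sum_{i\le\sqrt N}\xi_i^2u_i^2,\qquad Q=\sum_{i>\sqrt N}\xi_i^2u_i^2,\qquad U=\sum_{i>\sqrt N}u_i^2.
\end{equation*}
Then $\|(I-R)z_\omega\|\le\sqrt{2PQ+U^2}\le(P+Q)/\sqrt2+U$. In every representation $\E(P+Q)=A$ and $\E U=O(N^{-\nu})=o(A)$. Proposition~\ref{residual} now gives
\begin{equation*}
\sup_\phi\V_k(\phi)\le(1+o(1))\frac{A^2}{2k-D}\sim L(2k).
\end{equation*}

\emph{Lower bounds.} Fix $\eps\in(0,1)$ and a large integer $m$. Set $r_{ij}$ to zero when $\min(i,j)<m$. This changes $\sum r_{ij}$ and $\sum r_{ij}^2$ by $O(mN)=o(s)$, and the remaining rows have $m\le i\le N/m$. Let
\begin{equation*}
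\theta=(1-\eps)\frac a\tau N^{-\nu-1},\qquad\alpha_{ij}=\beta_{ji}=\theta r_{ij}(j/i)^\nu.
\end{equation*}
On the support, $(j/i)^\nu=N^\nu i^{1-a}(1-r_{ij})$. So \eqref{rows} gives
\begin{equation*}
\sum_j\alpha_{ij}\le(1-\eps)\,i^{-a}\big(1+O(1/m)\big).
\end{equation*}
This is at most $\min(\lambda_i,\mu_i)$ once $m$ is large, independently of $s$. We thus have an allocation, and
\begin{equation}\label{value}
\theta^2\Big(\sum_{i,j}(2r_{ij}-r_{ij}^2)-s\Big)\sim\frac{\theta^2s}a=(1-\eps)^2L(s).
\end{equation}
Taking $s=k$ in \eqref{grid} and letting $\eps\to0$ proves the first claim.

For a fixed kernel, take $s=2k$ and $b_{ij}=\sqrt{\alpha_{ij}}\,\one_i\pm\sqrt{\alpha_{ji}}\,\one_j$, with independent uniform signs. Then $\sum b_{ij}b_{ij}^\top\preceq\Lambda^{1/2}(I+Y)\Lambda^{1/2}$, where $Y$ is symmetric with zero diagonal and $Y_{ij}=\pm\theta r_{ij}/\sqrt{\lambda_i\lambda_j}$. Since $ij<N$ on the support, $Y_{ij}^2=O(1/N)$, with a constant independent of $m$. Row $i$ has at most $N/i$ nonzero entries, and none if $i<m$. A closed walk of length four has nonzero mean only if two opposite vertices coincide, so
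\begin{equation*}
\E\operatorname{tr}Y^4\le2\sum_i\Big(\sum_jY_{ij}^2\Big)^2=O\Big(\sum_{i\ge m}i^{-2}\Big)=O(1/m).
\end{equation*}
For large $m$, some choice of signs therefore has $Y\preceq\eps I$. Apply Lemma~\ref{edges} with $\kappa=1+\eps$ and $\bar r=r$. The diagonal contributes only $O(\sqrt N)$ to the sum in \eqref{value}, so
\begin{equation*}
\sup_\phi\V_k(\phi)\ge(1+o(1))\left(\frac{1-\eps}{1+\eps}\right)^2L(2k).
\end{equation*}
Let $\eps\to0$.
\end{proof}

Compare this with the representation by eigenfunctions $\sqrt{\lambda_i}f_i$, which is \eqref{expansion} with $n=\infty$. There the $h_m$ vanish almost everywhere. Taking $R$ in Proposition~\ref{residual} to project onto the $f_i\otimes f_i$ with $i\le k/2$ gives variance $O(k^{1-2a})$, in agreement with \cite{benzing,barnes}.

For one and the same kernel, then, independent sampling gives every representation a variance of order $k^{-1}$. Joint sampling improves all of them, the eigenfunctions to $O(k^{1-2a})$ and the hardest to exactly the order $k^{-a}(\log k)^{a+1}$. By Proposition~\ref{positive}, the latter order is unchanged if the weights must be nonnegative.

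\end{document}
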